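# Height Fluctuations of the PNG Droplet from a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the height of the one-dimensional polynuclear growth droplet above a single point, centered and rescaled, converges to the Tracy–Widom distribution, together with all moments. This is the Baik–Deift–Johansson theorem for permutations of Poisson distributed length. The height distribution is a product over a positive solution of the discrete Painlevé II equation. Comparing this solution with a cosine and with an exponential gives both compactness and the boundary conditions that identify its limit. No Riemann–Hilbert problem or Fredholm determinant is needed. Combined with an exact formula of Baik and Rains, the same bounds give the limit law for a flat substrate of zero slope.

## 1. Introduction

A randomly growing one-dimensional interface in the KPZ class is expected to fluctuate on the scale $t^{1/3}$, with a law that remembers only the geometry of the initial data. Prähofer and Spohn [1] determined this law for the droplet of the polynuclear growth (PNG) model. They identified its height $h(x,t)$ with the length of a longest increasing subsequence and then applied the theorem of Baik, Deift and Johansson [2]. The result is the following.

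**Theorem.** *Let $|x|<t$ and $\tau=\sqrt{(t^2-x^2)/2}$. As $\tau\to\infty$,*

$$
\frac{h(x,t)-2\tau}{\tau^{1/3}}\to\chi \tag{1}
$$

*in distribution and with all moments. Here $\chi$ has the Tracy–Widom distribution function*

$$
F(s)=\exp\Big(-\int_s^\infty (y-s)\,u(y)^2\,dy\Big), \tag{2}
$$

*and $u$ is the unique solution of*

$$
u''=su+2u^3 \tag{3}
$$

*with $u(s)\sim \mathrm{Ai}(s)$ as $s\to\infty$.*

For $x=ct$ with $|c|<1$ one has $\tau=t\sqrt{(1-c^2)/2}$. This gives the fluctuation law of [1] and the limit shape, $h(ct,t)/t\to\sqrt{2(1-c^2)}$ in probability.

Equation (2) rests on the work of Hastings and McLeod [3]. They showed that *(3) has exactly one solution on $\mathbb R$ with*

$$
u(s)\to0\quad(s\to\infty),\qquad u(s)\sim\sqrt{-s/2}\quad(s\to-\infty), \tag{4}
$$

*and that it is the solution asymptotic to* $\mathrm{Ai}$. We will recognize $u$ through (4). The Addendum checks the Airy asymptotics directly, for readers who prefer not to rely on this equivalence.

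The proof in [2] is a steepest descent analysis of a Riemann–Hilbert problem. The shortest route known to us is through the discrete Bessel kernel [4,5], presented in [6] and also accessible from the determinant identity of [7]. It has three stages. One derives a Fredholm determinant, proves its convergence to the Airy determinant by uniform estimates on Bessel functions, and uses the theorem of Tracy and Widom [8] to arrive at (2).

A more direct route has long been known at a formal level. Periwal and Shevitz [9] found a recursion in the underlying unitary matrix model whose continuum limit is (3). Tracy and Widom [10, Section VI] gave a related heuristic argument for increasing subsequences. The closest rigorous work is that of Duits and Holcomb [11], who pass to the continuum limit directly in the recursion. They treat a finite boundary value problem, whose limit is a solution of (3) with a pole, by constructing an accurate approximate solution and controlling Newton's iteration.

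In this note we make the direct route rigorous for the droplet. The relevant solution of the recursion is positive, and therefore obeys a maximum principle. Sections 2 and 3 derive the exact formulas, which are known, from Schensted's theorem and Heine's formula. The new step is the pair of elementary bounds in Section 4. Section 5 deduces the theorem from them, and Section 6 applies them to the flat substrate.

## 2. The PNG droplet

Nucleation events form a Poisson process of density one in the cone $|x|<t$, and each starts an island that spreads with unit speed. Write $(x',t')\prec(x,t)$ if $|x-x'|<t-t'$. The growth rule is

$$
h(x,t)=\max\{h(p)+1:\ p\text{ a nucleation event},\ p\prec(x,t)\},
$$

where the maximum of the empty set is zero. By induction, $h(x,t)$ is the largest number of events in a chain $p_1\prec\dots\prec p_k\prec(x,t)$.

In the coordinates $(t'\pm x')/\sqrt2$ the relation $\prec$ is the coordinatewise order, and the available events lie in a rectangle of area $\tau^2$. Given their number, the relative order of their two coordinates is a uniform permutation. Hence, as in [1,12], $h(x,t)$ is the length of the longest increasing subsequence of a uniform permutation whose length is Poisson with mean $\tau^2$.

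Set $P_n=\mathrm{Prob}\{h(x,t)\le n\}$. For a partition $\mu$, let $d_\mu$ be the number of standard Young tableaux of shape $\mu$. By Schensted's theorem [13], the number of permutations of $N$ letters with no decreasing subsequence longer than $n$ is $\sum d_\mu^2$, summed over the partitions of $N$ with at most $n$ rows. Reversing the permutation exchanges decreasing and increasing subsequences. Thus

$$
P_n=e^{-\tau^2}\sum_{\mu:\ \le n\text{ rows}}\gamma_\mu^2,\qquad \gamma_\mu=\frac{d_\mu\,\tau^{|\mu|}}{|\mu|!}. \tag{5}
$$

The $\gamma_\mu$ are Taylor coefficients of the antisymmetric function

$$
\Psi=e^{\tau(z_1+\dots+z_n)}\Delta,\qquad \Delta=\prod_{j<k}(z_j-z_k).
$$

Indeed, consider the coefficient of $\prod_j z_j^{\mu_j+n-j}$ in $(z_1+\dots+z_n)^{|\mu|}\Delta$. It equals one for the empty partition. Monomials with two equal exponents do not occur, so for any other $\mu$ it is the sum of the coefficients belonging to the partitions with one box removed. This is the recursion for $d_\mu$. The coefficient of the same monomial in $\Psi$ is therefore $\gamma_\mu$.

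## 3. The recursion

On the unit circle $z=e^{i\theta}$ introduce

$$
\langle f,g\rangle=\int_{-\pi}^{\pi} f\,\bar g\;e^{-2\tau\cos\theta}\,\frac{d\theta}{2\pi}.
$$

Let $\Phi_n$ be the monic orthogonal polynomials, which have real coefficients, and put

$$
a_n=\Phi_n(0),\qquad \rho_n=\langle\Phi_n,\Phi_n\rangle,\qquad D_n=\rho_0\cdots\rho_{n-1}.
$$

In particular $a_0=D_0=1$. We claim that

$$
P_n=\prod_{k>n}(1-a_k^2)^{k-n},\qquad n\ge0, \tag{6}
$$

and that

$$
0<a_n<1,\qquad a_{n+1}+a_{n-1}=\frac n\tau\,\frac{a_n}{1-a_n^2},\qquad n\ge1. \tag{7}
$$

The recursion in (7) is the discrete Painlevé II equation of [9]. For its role in the permutation problem see [10,14,15].

Heine's formula [16, Section 1.5], valid for any positive weight $w$ on the circle, reads

$$
D_n\Phi_n(z)=\frac1{n!}\int\prod_{j=1}^n(z-z_j)\,|\Delta|^2\prod_{j=1}^n w(z_j)\frac{d\theta_j}{2\pi}.
$$

For our weight, the substitution $z_j\to-z_j$ turns the integrand into $\prod_j(z+z_j)\,|\Psi|^2$. We take the coefficients of $z^n$ and of $z^0$ and apply Parseval's identity, to obtain

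$$
D_n=\sum_{\mu:\ \le n\text{ rows}}\gamma_\mu^2,\qquad D_na_n=\sum_{\mu:\ \le n\text{ rows}}\gamma_\mu\,\gamma_{\mu+1^n}. \tag{8}
$$

Here $\mu+1^n$ has one more box in each of the $n$ rows. The first identity and (5) give $P_n=e^{-\tau^2}D_n$, which is Gessel's formula [17,18]. The second shows that $a_n>0$.

The reversed polynomial $\Phi_n^*(z)=z^n\Phi_n(1/z)$ has constant term one and is orthogonal to $z,\dots,z^n$. It satisfies $\langle\Phi_n^*,1\rangle=\langle\Phi_n^*,\Phi_n^*\rangle=\rho_n$. We have Szegő's relation

$$
z\Phi_n=\Phi_{n+1}-a_{n+1}\Phi_n^*, \tag{9}
$$

because the difference of the two sides lies in the span of $z,\dots,z^n$ and is orthogonal to that span. Taking norms gives $\rho_{n+1}=(1-a_{n+1}^2)\rho_n$, so $a_{n+1}<1$. Since $P_n\to1$, also $\rho_n=P_{n+1}/P_n\to1$. Therefore $a_n\to0$ and

$$
\rho_n=\prod_{k>n}(1-a_k^2)^{-1},\qquad P_n=\prod_{m\ge n}\rho_m^{-1}, \tag{10}
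$$

which proves (6).

The recursion comes from one integration by parts, as in [19]. With $\partial=z\,d/dz$,

$$
\langle\partial f,g\rangle-\langle f,\partial g\rangle=\tau\big(\langle zf,g\rangle-\langle f,zg\rangle\big).
$$

Choose $f=\Phi_n$ and $g=\Phi_{n-1}^*=1+\dots+a_{n-1}z^{n-1}$. From $\langle f,g\rangle=0$ we get $\langle z^n,g\rangle=-a_n\rho_{n-1}$. Orthogonality and (9) then evaluate the four terms:

$$
\langle\partial f,g\rangle=-na_n\rho_{n-1},\qquad \langle f,\partial g\rangle=0,
$$

$$
\langle zf,g\rangle=-a_{n+1}\rho_n,\qquad \langle f,zg\rangle=a_{n-1}\rho_n .
$$

Hence $na_n\rho_{n-1}=\tau(a_{n+1}+a_{n-1})\rho_n$, which completes the proof of (7).

## 4. Maximum principle

We compare $a_n$ with a cosine, in the manner of Sturm, and with its reciprocal, which blows up at the ends of an interval like the barriers of Keller and Osserman. The outcome is that, for integers $2\le M\le n$ and $\kappa=\pi/(2M)$,

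$$
1-\frac{n+M}{2\tau\cos\kappa}\ \le\ a_n^2\ \le\ \Big(1-\frac{n-M}{2\tau}\Big)_++\sin^2\kappa . \tag{11}
$$

To see this let $b_k=\cos(\kappa(k-n))$. This sequence is positive on the window $|k-n|<M$, vanishes at $k=n\pm M$, and satisfies

$$
b_{k+1}+b_{k-1}=2b_k\cos\kappa,\qquad b_{k+1}b_{k-1}=b_k^2-\sin^2\kappa .
$$

For the lower bound let $m$ minimize $a_k/b_k$ on the window. Then $a_{m\pm1}\ge a_mb_{m\pm1}/b_m$, trivially so if $b_{m\pm1}=0$. By (7),

$$
\frac{m}{\tau(1-a_m^2)}=\frac{a_{m+1}+a_{m-1}}{a_m}\ge2\cos\kappa .
$$

Since $a_n\ge a_m/b_m\ge a_m$ and $m<n+M$, the lower bound follows.

For the upper bound let $m$ maximize $a_kb_k$ on the window, so that $a_n\le a_mb_m$. If $|m-n|=M-1$, then $b_m=\sin\kappa$ and we are done. Otherwise $a_{m\pm1}\le a_mb_m/b_{m\pm1}$, and by (7),

$$
\frac{m}{\tau(1-a_m^2)}\le b_m\,\frac{b_{m+1}+b_{m-1}}{b_{m+1}b_{m-1}}\le\frac{2b_m^2}{b_m^2-\sin^2\kappa}.
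$$

With $q=\min(m/(2\tau),1)$ this implies $(1-a_m^2)b_m^2\ge q(b_m^2-\sin^2\kappa)$. Thus $a_m^2b_m^2\le1-q+\sin^2\kappa$. Since $m>n-M$, the upper bound follows.

The errors in (11) are of order $M/\tau$ and $M^{-2}$. They balance at $M\approx\tau^{1/3}$, which is the origin of the fluctuation exponent. Accordingly we set

$$
\epsilon=\tau^{-1/3},\qquad s_n=\epsilon(n-2\tau),\qquad u_\tau(s_n)=a_n/\epsilon,
$$

and interpolate $u_\tau$ linearly. Note that $n/\tau=2+\epsilon^2s_n$. From now on $\tau$ is large, and $C$ denotes constants independent of $\tau$ and $n$.

Take $M=\lceil1/\epsilon\rceil$ in (11), using its lower bound only when $n\le2\tau$. This gives our first estimate,

$$
\big|\,u_\tau(s_n)^2-(-s_n/2)_+\big|\le C,\qquad n\ge M. \tag{12}
$$

The second is

$$
u_\tau(s_n)\le Ce^{-s_n},\qquad s_n\ge0. \tag{13}
$$

For its proof let $m$ be the first index with $s_m\ge2$. For $k>m$ we have $k/\tau\ge2+2\epsilon^2\ge2\cosh\epsilon$. By (7), the sequence $\delta_k=a_k-a_me^{-\epsilon(k-m)}$ then satisfies

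$$
\delta_{k+1}+\delta_{k-1}\ge2\,\delta_k\cosh\epsilon,\qquad k>m,
$$

which is impossible at a positive maximum. Since $\delta_m=0$ and $\delta_k\to0$, we conclude that $\delta_k\le0$ for all $k\ge m$. By (12), $a_k\le C\epsilon$ for $0\le s_k\le s_m$, and (13) follows.

## 5. Scaling limit

In the new variables (7) reads, exactly,

$$
\frac{u_\tau(s+\epsilon)-2u_\tau(s)+u_\tau(s-\epsilon)}{\epsilon^2}=\frac{s\,u_\tau(s)+2u_\tau(s)^3}{1-\epsilon^2u_\tau(s)^2},\qquad s=s_n. \tag{14}
$$

On every compact interval $u_\tau$ is bounded uniformly in $\tau$ by (12). By (14) so are its second difference quotients, and hence also its first difference quotients. By the Arzelà–Ascoli theorem, every sequence $\tau\to\infty$ has a subsequence along which $u_\tau$ converges locally uniformly to some $v\ge0$.

Summing (14) by parts against a test function shows that $v$ solves (3) weakly. Since $v$ is continuous, it is a classical solution. By (12) and (13), $v^2+s/2$ is bounded for $s\le0$ and $v\le Ce^{-s}$ for $s\ge0$. Thus $v$ satisfies (4), so $v=u$. We have shown that

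$$
u_\tau\to u\quad\text{locally uniformly as }\tau\to\infty. \tag{15}
$$

Let $X$ be the left side of (1). Then $\mathrm{Prob}\{X\le s\}=P_n$ with $n=\lfloor2\tau+s/\epsilon\rfloor$. For fixed $s$, (6) and (12) give

$$
-\log P_n=\big(1+O(\epsilon^2)\big)\,\epsilon\sum_{k>n}(s_k-s_n)\,u_\tau(s_k)^2 . \tag{16}
$$

This is a Riemann sum. By (15), with the tail controlled by (13), it converges to $\int_s^\infty(y-s)u(y)^2dy$. This proves convergence in distribution.

For the moments it suffices to have exponential tails, uniformly in large $\tau$. If $s\ge1$, the error in (16) is uniform in $s$, and (13) yields

$$
\mathrm{Prob}\{X>s\}\le-\log P_n\le Ce^{-2s}.
$$

If $s\le-1$, either $n<0$ and $P_n=0$, or we keep in (6) only the factors with $0<s_k\le1$. This gives

$$
\mathrm{Prob}\{X\le s\}\le\exp\Big(-|s|\,\epsilon\sum_{0<s_k\le1}u_\tau(s_k)^2\Big)\le e^{-|s|/C}.
$$

The last step holds because the Riemann sum tends to $\int_0^1u^2$, which is positive since a nonzero solution of (3) cannot vanish on an interval. The theorem is proved. ∎

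## 6. Flat substrate

Now let $h(x,0)=0$ and allow nucleation in the whole half plane $t>0$. The height $H(t)$ above the origin is the length of the longest chain in the triangle $0<t'<t-|x'|$, which has area $t^2$. The addendum to [1] identifies its limit law through the work of Baik and Rains, whose asymptotic analysis [20] uses the Riemann–Hilbert method. That analysis can be replaced by Sections 4 and 5.

Add to the events their mirror images under $t'\to-t'$. The longest chain in the resulting square has length $2H(t)$. Indeed, each half contributes at most $H(t)$, and a chain together with its mirror image is again a chain. This is the Poisson model with antidiagonal symmetry in [21], with parameter $\tau=\sqrt2\,t$. For it we quote the exact identity [21, Theorem 2.5 and Corollary 2.7]

$$
\mathrm{Prob}\{H(t)\le n\}=\prod_{k>n}\frac{1-a_{2k}}{\rho_{2k}}. \tag{17}
$$

The weight in [21] is $e^{2\tau\cos\theta}$, which has the same $\rho_k$ and the same $a_{2k}$ as ours.

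Let $\tau\to\infty$ with $s_{2n}\to s$. By (10), (12), (13) and (15),

$$
\sum_{k>n}\log\rho_{2k}=-\sum_{j>2n}\Big(\frac{j-2n}{2}+O(1)\Big)\log(1-a_j^2)\ \to\ \frac12\int_s^\infty(y-s)u(y)^2dy,
$$

$$
-\sum_{k>n}\log(1-a_{2k})\ \to\ \frac12\int_s^\infty u(y)\,dy .
$$

Therefore, with $\tau=\sqrt2\,t$,

$$
\lim_{t\to\infty}\mathrm{Prob}\Big\{\frac{2H(t)-2\tau}{\tau^{1/3}}\le s\Big\}=F(s)^{1/2}\exp\Big(-\frac12\int_s^\infty u(y)\,dy\Big).
$$

The right side is the GOE Tracy–Widom distribution function.

## 7. Conclusions

Once the exact formulas (6) and (7) are available, the droplet asymptotics requires only the two comparisons of Section 4. The cosine fixes the scale and the boundary condition on the left, and the exponential fixes the boundary condition on the right. The limit appears directly in the Painlevé form (2), and the same bounds give the moments.

The argument concerns the PNG height above one point. It does not address joint distributions at several points, or the universality for other growth rules proposed in [1].

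## Addendum

We show, without using [3], that every subsequential limit $v$ in Section 5 satisfies $v\sim\mathrm{Ai}$. Then $v=u$ by the definition of $u$ in the theorem. The tool is a comparison with the Bessel functions $J_n=J_n(2\tau)$, which solve the linearized recursion $J_{n+1}+J_{n-1}=(n/\tau)J_n$.

First fix $\tau$. A symmetric polynomial in the $\partial/\partial z_j$ without constant term annihilates $\Delta$, because the result is antisymmetric and of lower degree. Hence $\partial_{z_1}\cdots\partial_{z_n}\Psi=\tau^n\Psi$, that is,

$$
\gamma_{\mu+1^n}=\frac{\tau^n}{n!}\,\gamma_\mu\prod_{j=1}^n\frac{n-j+1}{\mu_j+n-j+1}.
$$

The product is at most one, and tends to one as $n\to\infty$ for each fixed $\mu$. By (8) and dominated convergence, $a_n\sim\tau^n/n!$. The power series of $J_n$ gives the same asymptotics, so $r_n=J_n/a_n\to1$.

Put $V_k=(k/\tau)\,a_k^2/(1-a_k^2)$ and $W_n=a_nJ_{n+1}-a_{n+1}J_n$. The two recursions give $W_{k-1}-W_k=V_ka_kJ_k$. Since $W_n\to0$,

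$$
a_na_{n+1}(r_{n+1}-r_n)=W_n=\sum_{k>n}V_k\,a_k^2\,r_k .
$$

For $n\ge2\tau$ the sequence $a_n$ is convex by (7) and tends to zero, so it decreases. Thus $|r_{n+1}-r_n|\le\sum_{k>n}V_k|r_k|$, and summing once more,

$$
|r_n-1|\le\eta_n\sup_{k>n}|r_k|,\qquad \eta_n=\sum_{k>n}(k-n)V_k\le Ce^{-s_n}.
$$

The bound on $\eta_n$ comes from (13). The $\eta_n$ decrease, so once $\eta_n\le\frac12$ we get $\sup_{k\ge n}|r_k|\le2$ and $|r_n-1|\le2\eta_n$.

Finally, $J_n(2\tau)/\epsilon\to\mathrm{Ai}(s)$ as $\tau\to\infty$ with $s_n\to s$ [22, Sections 10.19(iii) and 10.20(i)]. Hence $|\mathrm{Ai}(s)-v(s)|\le Ce^{-s}v(s)$ for all large $s$, as required.
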